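# The limits of general viscosity approximation for convex optimization problems with a weakly convex regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

The general viscosity proximal gradient method of Duan and Song converges strongly to a minimizer of $f+g$ when both terms are convex. We study how far this remains true when $f$ and $f+g$ are convex, $\nabla f$ is $L$-Lipschitz, and $g$ is only $\sigma$-weakly convex, with $\sigma\le L$ and a constant step $\lambda<2/(L+\sigma)$. If $f$ is $\sigma$-strongly convex, the question reduces to their theorem. Otherwise we prove the following.

For every nonquadratic $f$ of class $C^3$ in dimension at least two, and every step with at most one exception, a suitable $g$ makes the iterates cluster on a whole segment. The contractions used converge uniformly and have an arbitrarily small constant $\rho>0$.

For quadratic $f$, the method converges strongly when $\rho$ is below an explicit threshold, but its limit solves a different variational inequality. Above the threshold it can be unbounded. For underdetermined least squares in $\mathbb R^m$, with $\sigma<L$ and $\lambda=1/L$, the exact condition is $\rho^2+\sigma/L<1$.

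Finally, moving the viscosity term inside the proximal operator restores the original conclusion throughout our setting, for every $\rho<1$.

**MSC:** 47H09; 47J20; 47J25; 65K10; 90C25

**Keywords:** viscosity approximation; contractive mapping; weakly convex function; proximal operator; variational inequality problem

## 1 Introduction

Many models in signal recovery have the form

$$\min_{x\in H}F(x),\qquad F=f+g, \tag{1.1}$$

where $H$ is a real Hilbert space, $f$ is a convex loss with $L$-Lipschitz gradient, and $g$ is a regularizer. We denote the solution set by $S$, and the class of proper, lower semicontinuous convex functions by $\Gamma_0(H)$.

**Definition 1.1** A function $g$ is *$\sigma$-weakly convex* if $g+\frac\sigma2\|\cdot\|^2\in\Gamma_0(H)$. For $\lambda>0$ with $\lambda\sigma<1$, it has the single-valued proximal operator

$$\operatorname{prox}_{\lambda g}(v)=\arg\min_{y\in H}\Big\{g(y)+\frac1{2\lambda}\|y-v\|^2\Big\}.$$

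Put $V=\operatorname{prox}_{\lambda g}(I-\lambda\nabla f)$. If $g$ is convex, $S\neq\emptyset$ and $\lambda<2/L$, the iterates of $V$ converge weakly to a solution [2]. To obtain strong convergence, Duan and Song [1] applied the viscosity method [3, 4] with a sequence of contractions $h_n$, following [5]. From $x_0\in H$ they generate

$$x_{n+1}=\alpha_nh_n(x_n)+(1-\alpha_n)Vx_n, \tag{1.2}$$

where

$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_{n=0}^\infty\alpha_n=\infty. \tag{1.3}$$

For a constant step, their result reads as follows.

**Theorem 1.2** (see [1, Theorem 3.1]) *Let $g\in\Gamma_0(H)$, $S\ne\emptyset$ and $0<\lambda<2/L$. Let $h_n$ be $\rho$-contractions, $\rho<1$, converging to $h$ uniformly on bounded sets. Under (1.3), the sequence (1.2) converges strongly to the unique $p\in S$ such that*

$$\langle p-h(p),x-p\rangle\ge0,\quad\forall x\in S. \tag{1.4}$$

The additional upper bound on $\alpha_n$ imposed in [1] holds automatically for large $n$.

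Problem (1.1) can be convex even though $g$ is not. Sparse penalties are often designed in this way, to reduce the bias of the $\ell_1$ norm without creating spurious local minima [6, 7]. Bayram [8] proved convergence of the iterates of $V$ for $\lambda<2/(L+\sigma)$ when the strong convexity of the loss is at least $\sigma$. That assumption excludes underdetermined least squares, which is the application considered in [1]. Without it, $V$ need not be nonexpansive.

For $\lambda<1/L$, the map $V$ is a Bregman proximal map of $F$ in the sense of [9, 10]. Strongly convergent methods for such maps are known [11], but they average gradients of the Bregman kernel, whereas (1.2) averages points. If $f$ is also quadratic, then $V$ is firmly nonexpansive for an equivalent inner product. A sufficient condition on $\rho$ is then within reach of hybrid steepest descent arguments [12] and Gustafson's operator angle [13]. For $\lambda>1/L$, neither this inner product nor a convex kernel is available.

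In this paper we ask for which losses $f$ the iteration (1.2) converges for every $\sigma$-weakly convex $g$ that keeps $f+g$ convex. Theorem 3.1 constructs a counterexample from each $C^3$ loss that is neither quadratic nor $\sigma$-strongly convex, in dimension at least two and for all but at most one step. Examples with a continuum of cluster points are known for other splitting methods [14]. Here the loss is prescribed, and the objective is convex.

Theorem 3.2 gives the sharp bound on $\rho$ for quadratic losses over the whole range $\lambda<2/(L+\sigma)$. Together, the two theorems give a necessary and sufficient condition for $C^3$ losses in $\mathbb R^m$, $m\ge2$, when $\lambda<1/L$. Theorem 3.4 shows that the obstruction comes from the position of the viscosity term in (1.2). Explicit examples follow in Section 4.

## 2 Preliminaries

The following conventions hold from now on.

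(1) The function $f$ is convex and differentiable, and $L>0$ is the least Lipschitz constant of $\nabla f$. We fix
$$0\le\sigma\le L,\qquad 0<\lambda<\frac2{L+\sigma}.$$
Thus $a:=1-\lambda\sigma$ and $\kappa:=1-\lambda(L+\sigma)/2$ are positive. The weights always satisfy (1.3).

(2) We call $g$ *admissible* if it is $\sigma$-weakly convex, $F=f+g$ is convex, and $S\ne\emptyset$. The restriction $\sigma\le L$ loses nothing, since $g+\frac L2\|\cdot\|^2=F+(\frac L2\|\cdot\|^2-f)$ is convex whenever $F$ is.

(3) We put $k=\frac12\|\cdot\|^2-\lambda f$. Then $\nabla k$ is nonexpansive and $V=\operatorname{prox}_{\lambda g}\circ\nabla k$. The function $k$ need not be convex.

(4) For differentiable $\phi$, let $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. We have
$$0\le D_f(x,y)\le\tfrac L2\|x-y\|^2,\qquad |D_k(x,y)|\le\tfrac12\|x-y\|^2.$$

(5) The indicator function of a set $C$ is denoted by $\iota_C$.

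**Lemma 2.1** *Let $g$ be admissible. Then*

$$y=\operatorname{prox}_{\lambda g}(v)\iff v-\nabla k(y)\in\lambda\partial F(y). \tag{2.1}$$

*Moreover, for $\eta\in\partial F(y)$ and $x\in H$,*

$$F(x)-F(y)\ge\langle\eta,x-y\rangle+D_f(x,y)-\tfrac\sigma2\|x-y\|^2. \tag{2.2}$$

*Proof* Let $\tilde g=g+\frac\sigma2\|\cdot\|^2$. The sum rule gives $\partial F(y)+\sigma y=\nabla f(y)+\partial\tilde g(y)$. The optimality condition for the proximal problem is $v\in\lambda\partial\tilde g(y)+ay$, which is (2.1). The subgradient inequality for $\eta+\sigma y-\nabla f(y)\in\partial\tilde g(y)$ is (2.2). $\square$

Although $D_k$ may be negative, adding a multiple of the objective gap gives control of the distance to a solution.

**Lemma 2.2** *Let $g$ be admissible, $p\in S$ and $y\in\operatorname{dom}F$. Then*

$$D_k(p,y)+\frac{8\lambda}a\big(F(y)-F(p)\big)\ge\frac a4\|y-p\|^2.$$

*Proof* Put $z=y-p$, $\varepsilon=a/8$, $t=1-\varepsilon$, $y_t=p+tz$ and $\Phi(s)=F(p+sz)$. The function $\Phi(s)-f(p+sz)+\frac\sigma2s^2\|z\|^2$ is finite and convex on $[0,1]$. Its tangent inequality at $t$, evaluated at $0$, gives

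$$D_f(p,y_t)\le\Phi(0)-\Phi(t)+t\Phi'_+(t)+\tfrac\sigma2t^2\|z\|^2\le\frac{F(y)-F(p)}\varepsilon+\tfrac\sigma2\|z\|^2.$$

The second inequality holds because $\Phi$ is convex and minimal at $0$. Also,

$$D_f(p,y)-D_f(p,y_t)=D_f(y_t,y)+t\langle\nabla f(y)-\nabla f(y_t),z\rangle\le L\varepsilon\|z\|^2.$$

Insert these bounds into $D_k(p,y)=\frac12\|z\|^2-\lambda D_f(p,y)$ and use $\lambda L<2$. $\square$

**Lemma 2.3** (see [15]) *Suppose that $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nt_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup t_n\le0$. Then $s_n\to0$.*

The next lemma takes the place of the averagedness of $V$ used in [1].

**Lemma 2.4** *Let $g$ be admissible, $p\in S$, $y_0\in\operatorname{dom}F$ and*

$$y_{n+1}=\operatorname{prox}_{\lambda g}\big(\nabla k(y_n)+\alpha_nw_n\big).$$

*Write $z_n=y_n-p$, $d_n=y_{n+1}-y_n$ and $\Delta_n=\lambda(F(y_n)-F(p))$. Let $v_n\to v$, where $\langle v,x-p\rangle\le0$ for all $x\in S$. Suppose that there are $r_n\ge0$ and constants $C,\delta>0$ such that, with $b_n=C(1+\|z_n\|+r_n)$,*

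(i) $\|w_n\|\le b_n$ *and* $r_{n+1}\le\|d_n\|+\alpha_nb_n$;

(ii) $\langle w_n,z_n\rangle\le-\delta\|z_n\|^2+\langle v_n,z_n\rangle+C(\Delta_n+r_n^2)$.

*Then $y_n\to p$ strongly and $r_n\to0$.*

*Proof* By (2.1),
$$\xi_n:=\nabla k(y_n)-\nabla k(y_{n+1})+\alpha_nw_n\in\lambda\partial F(y_{n+1}).$$
Applying (2.2) with $x=y_n$ and $y=y_{n+1}$ yields

$$\begin{aligned}\Delta_n-\Delta_{n+1}&\ge\big(1-\tfrac{\lambda\sigma}2\big)\|d_n\|^2-\lambda D_f(y_{n+1},y_n)-\alpha_n\langle w_n,d_n\rangle\\&\ge\kappa\|d_n\|^2-\alpha_nb_n\|d_n\|.\end{aligned} \tag{2.3}$$

Convexity of $F$ gives $\langle\xi_n,z_{n+1}\rangle\ge\Delta_{n+1}$. The three-point identity [10], which does not require convexity of $k$, then gives

$$\begin{aligned}D_k(p,y_{n+1})-D_k(p,y_n)&=\langle\nabla k(y_{n+1})-\nabla k(y_n),z_{n+1}\rangle-D_k(y_{n+1},y_n)\\&\le\alpha_n\langle w_n,z_n\rangle+\alpha_nb_n\|d_n\|-\Delta_{n+1}+\tfrac12\|d_n\|^2.\end{aligned} \tag{2.4}$$

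Set $K=\max\{8/a,4/\kappa\}$ and
$$E_n=D_k(p,y_n)+(K+1)\Delta_n+r_n^2.$$
By Lemma 2.2,

$$\tfrac a4\|z_n\|^2+\Delta_n+r_n^2\le E_n\le\tfrac12\|z_n\|^2+(K+1)(\Delta_n+r_n^2). \tag{2.5}$$

Combining (2.3), (2.4) and $r_{n+1}^2\le2\|d_n\|^2+2\alpha_n^2b_n^2$, we obtain

$$\begin{aligned}E_{n+1}-E_n&\le\alpha_n\langle w_n,z_n\rangle-\Delta_n-r_n^2+(K+1)\alpha_nb_n\|d_n\|-\tfrac32\|d_n\|^2+2\alpha_n^2b_n^2\\&\le\alpha_n\langle w_n,z_n\rangle-\Delta_n-r_n^2+C_1\alpha_n^2(1+\|z_n\|^2+r_n^2)\end{aligned}$$

for some constant $C_1$. For large $n$ we have $C_1\alpha_n\le\delta/2$, $C\alpha_n+C_1\alpha_n^2\le1/4$ and $\delta(K+1)\alpha_n\le1/4$. For these $n$, condition (ii) and (2.5) imply

$$E_{n+1}\le(1-\delta\alpha_n)E_n+\alpha_nt_n,\qquad t_n=\langle v_n,z_n\rangle+C_1\alpha_n-\frac{\Delta_n}{2\alpha_n}.$$

By (2.5), $t_n\le C_2+\frac\delta2E_n$ for a constant $C_2$. Hence $E_{n+1}\le\max\{E_n,2C_2/\delta\}$ for large $n$, and $\{y_n\}$ is bounded.

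Suppose that $t_n\ge\eta>0$ along a subsequence. Then $\Delta_n=O(\alpha_n)$ along it. By weak lower semicontinuity of $F$, a further subsequence of $\{y_n\}$ converges weakly to some $\bar y\in S$. This gives $\eta\le\langle v,\bar y-p\rangle\le0$, a contradiction. So $\limsup t_n\le0$, and Lemma 2.3 gives $E_n\to0$. The conclusion follows from (2.5). $\square$

The last preliminary result is the standard transfer of a quadratic term from $f$ to $g$; compare [8].

**Proposition 2.5** *If $f$ is $\sigma$-strongly convex, then the conclusion of Theorem 1.2 holds for every admissible $g$ and all $h_n$ as in that theorem.*

*Proof* Put $\tilde f=f-\frac\sigma2\|\cdot\|^2$, $\tilde g=g+\frac\sigma2\|\cdot\|^2$ and $\tilde\lambda=\lambda/a$. Both functions are convex, $\nabla\tilde f$ is $(L-\sigma)$-Lipschitz, and $\tilde\lambda(L-\sigma)<2$. Since $V=\operatorname{prox}_{\tilde\lambda\tilde g}(I-\tilde\lambda\nabla\tilde f)$, Theorem 1.2 applies. $\square$

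## 3 Main results

We now consider the losses that Proposition 2.5 does not cover, beginning with the nonquadratic ones.

**Theorem 3.1** *Let $\dim H\ge2$, and let $f\in C^3(H)$ be neither quadratic nor $\sigma$-strongly convex. There is $\lambda_0\in[1/L,\infty]$ for which the following holds.*

*For every $\lambda\in(0,2/(L+\sigma))\setminus\{\lambda_0\}$ and every $\rho\in(0,1)$, there are an admissible $g$, a $\rho$-contraction $h$ and a unit vector $\tau$ such that:*

(i) *$S$ is a segment of positive length;*

(ii) *for every $\{\alpha_n\}$ satisfying (1.3), there are real numbers $\varepsilon_n\to0$ such that, with $h_n=h+\varepsilon_n\tau$ and any $x_0$, the set of strong cluster points of (1.2) is $S$.*

*In particular, $h_n\to h$ uniformly on $H$, but $\{x_n\}$ does not converge even weakly.*

*Proof* Write $G(x)=I-\lambda\nabla^2f(x)$. We construct a segment on which the first-order effect of $h$ vanishes, and then use $\varepsilon_n$ to drive the iterates along it.

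**Step 1.** Choose a base point.

Let $U$ be the set of $x$ for which $\langle\nabla^2f(x)z,z\rangle<\sigma\|z\|^2$ for some $z$. It is open, and it is nonempty because $f$ is not $\sigma$-strongly convex.

Suppose that the third derivative $f'''$ vanishes on $U$, and fix $\bar x\in U$. The closed set $\{x:\nabla^2f(x)=\nabla^2f(\bar x)\}$ lies in $U$, so it is also open. It therefore equals $H$, and $f$ is quadratic, contrary to assumption.

Hence there is $c\in U$ with $f'''(c)\ne0$. Put $\lambda_0=1/\|\nabla^2f(c)\|$, with $1/0=\infty$, and let $\lambda\neq\lambda_0$.

**Step 2.** Choose a direction.

Consider the nonempty open cone
$$\Omega=\{z:\langle\nabla^2f(c)z,z\rangle<\sigma\|z\|^2\}.$$
Let $T(z)\in H$ represent the functional $-\lambda f'''(c)[z,z,\cdot]$, and set
$$P(z)=\langle T(z),z\rangle,\qquad q(z)=\langle G(c)z,z\rangle.$$
The cubic form $P$ is nonzero by polarization, and $q>0$ on $\Omega$. We claim that $T(\tau)$ and $G(c)\tau$ are linearly independent for some unit vector $\tau\in\Omega$.

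If not, then $q(z)T(z)=P(z)G(c)z$ on $\Omega$. Since $\nabla P=3T$ and $\nabla q(z)=2G(c)z$, the gradient of $P^2/q^3$ vanishes on $\Omega$. Thus $P^2=Cq^3$ on a ball for some constant $C$. This polynomial identity extends to $H$ along the lines through the center of the ball. It forces $C>0$, and then $q\ge0$ on $H$.

The odd function $P$ has a nontrivial zero in every two-dimensional subspace, so $q$ is positive definite on no such subspace. Therefore $G(c)$ is positive semidefinite of rank one. Since $\dim H\ge2$, the operator $\lambda\nabla^2f(c)=I-G(c)$ lies between $0$ and $I$ and has eigenvalue $1$. This means that $\lambda=\lambda_0$, a contradiction. The claim follows.

**Step 3.** Construct $g$ and $h$.

Let $N(s)=G(c+s\tau)\tau$. By Step 2, the vectors $N(0)$ and $N'(0)=T(\tau)$ are independent. Choose $u\in H$ with
$$\langle N(0),u\rangle=0,\qquad\langle N'(0),u\rangle=\langle N(0),\tau\rangle.$$
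Near $s=0$, define the $C^1$ function
$$\psi(s)=s-\frac{\langle N(s),u\rangle}{\langle N(s),\tau\rangle}.$$
Then $\psi'(0)=0$. Choose $\ell>0$ so small that
$$|\psi'(s)|\le\rho,\qquad\langle\nabla^2f(c+s\tau)\tau,\tau\rangle\le\sigma\qquad(|s|\le\ell).$$
Extend $\psi$ continuously from $[-\ell,\ell]$ by constants, and put
$$S=\{c+s\tau:|s|\le\ell\},\qquad g=\iota_S-f,\qquad h(x)=c+u+\psi(\langle x-c,\tau\rangle)\tau.$$
The curvature bound makes $g$ $\sigma$-weakly convex. Since $F=\iota_S$, the function $g$ is admissible. The map $h$ is a $\rho$-contraction, and the definition of $\psi$ gives

$$\langle G(y)\tau,h(y)-y\rangle=0,\quad\forall y\in S. \tag{3.1}$$

**Step 4.** Reduce the iteration to a scalar recursion.

The function $\theta(s)=\langle\nabla k(c+s\tau),\tau\rangle$ satisfies $\theta'\ge a$ on $[-\ell,\ell]$. Let $J=\theta([-\ell,\ell])$, and let $P_J$ be the projection onto this interval. By (2.1),

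$$Vx=c+s\tau,\quad\text{where }\theta(s)=P_J\langle\nabla k(x),\tau\rangle. \tag{3.2}$$

Take any $|\varepsilon_n|\le1$ and any $x_0$. Put
$$y_n=Vx_n,\qquad e_n=h_n(x_n)-y_n,\qquad\theta_n=\langle\nabla k(y_n),\tau\rangle.$$
Since $y_n\in S$, we have $\|x_{n+1}\|\le\rho\|x_n\|+O(1)$. Thus $\{x_n\}$ and $\{e_n\}$ are bounded. From $x_{n+1}=y_n+\alpha_ne_n$ and (3.2),

$$\|y_{n+1}-y_n\|+\|x_{n+1}-y_{n+1}\|=O(\alpha_n). \tag{3.3}$$

Define
$$\omega(t)=\sup\{\|G(x)-G(y)\|:y\in S,\ \|x-y\|\le t\},\qquad\eta_n=\omega(\sqrt{\alpha_n})+\alpha_{n-1},$$
with $\alpha_{-1}=1$. Compactness of $S$ gives $\eta_n\to0$. The numbers $\eta_n$ depend on neither $x_0$ nor $\{\varepsilon_n\}$.

For large $n$ we have $\alpha_n\|e_n\|\le\sqrt{\alpha_n}$, so
$$\nabla k(x_{n+1})=\nabla k(y_n)+\alpha_nG(y_n)e_n+O(\alpha_n\eta_n).$$
By (3.3), $e_n=h(y_n)-y_n+\varepsilon_n\tau+O(\alpha_{n-1})$. Hence (3.1) and (3.2) give

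$$\theta_{n+1}=P_J\big(\theta_n+\alpha_n(a_n\varepsilon_n+O(\eta_n))\big),\qquad a_n=\langle G(y_n)\tau,\tau\rangle\ge a. \tag{3.4}$$

The implied constant may depend on $x_0$.

**Step 5.** Choose $\varepsilon_n$.

Put
$$\beta_n=\min\Big\{1,\ \sqrt{\eta_n}+\frac1{\alpha_0+\dots+\alpha_n}\Big\}.$$
Then $\beta_n\to0$ and $\eta_n=o(\beta_n)$. Also $\sum\alpha_n\beta_n=\infty$, by the Abel–Dini theorem. Partition the indices into consecutive finite blocks $I_j$ with $\sum_{n\in I_j}\alpha_n\beta_n\ge2|J|/a$, and set $\varepsilon_n=(-1)^j\beta_n$ on $I_j$.

For each $x_0$, (3.4) shows that on every sufficiently late even block,
$$\theta_{n+1}\ge\min\{\max J,\ \theta_n+\tfrac a2\alpha_n\beta_n\}.$$
Thus $y_n$ reaches $c+\ell\tau$ by the end of the block. In the same way it reaches $c-\ell\tau$ on every late odd block. By (3.3), the cluster set of $\{x_n\}$ is exactly $S$. $\square$

Now let $f$ be quadratic with Hessian $Q$, as for $f(x)=\frac12\|Ax-b\|^2$. The spectrum of $Q$ has maximum $L$; denote its minimum by $\mu$. In view of Proposition 2.5, we assume $\mu<\sigma$. Put $G=I-\lambda Q$ and

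$$R(s)=\frac{1-\lambda s}{\sqrt{(1-\lambda s)^2+\lambda^2(L-s)(s-\mu)}},\qquad\rho_*=\min_{\mu\le s\le\sigma}R(s). \tag{3.5}$$

The radicand is affine in $s$ and is at most $1$ at $s=\mu$ and $s=L$. Hence $1-\lambda\sigma\le\rho_*<1$. The relevant variational inequality is now to find $p\in S$ with

$$\langle G(p-h(p)),x-p\rangle\ge0,\quad\forall x\in S. \tag{3.6}$$

Note that $G$ is indefinite when $\lambda>1/L$.

**Theorem 3.2** *Let $f$ be quadratic with $\mu<\sigma$, and let $0\le\rho<1$.*

(i) *Suppose that $\rho<\rho_*$. Let $g$ be admissible, and let $h_n$ be $\rho$-contractions converging pointwise to $h$. Then (3.6) has a unique solution $p$, and (1.2) converges strongly to $p$ from every $x_0$.*

(ii) *Suppose that $\rho>\rho_*$, or that $\rho=\rho_*$ and both $\mu$ and $L$ are eigenvalues of $Q$. Then there are an admissible $g$ and an affine $\rho$-contraction $h$ such that (1.2), with $h_n=h$, is unbounded for every $x_0$ and all weights satisfying (1.3).*

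*Proof* **Step 1.** Bound the angle between $z$ and $Gz$.

Let $\rho<\rho_*$, $\|z\|=1$ and $s=\langle Qz,z\rangle$. Since $(LI-Q)(Q-\mu I)\succeq0$, we have the Bhatia–Davis bound [16]
$$\|Qz\|^2-s^2\le(L-s)(s-\mu).$$
Moreover, $\|Gz\|^2=(1-\lambda s)^2+\lambda^2(\|Qz\|^2-s^2)$. Therefore
$$\langle Gz,z\rangle-\rho\|Gz\|\ge1-\lambda s-\rho\sqrt{(1-\lambda s)^2+\lambda^2(L-s)(s-\mu)}.$$
The right side is continuous on $[\mu,L]$ and positive on $[\mu,\sigma]$. So it is at least $2\delta-C_0(s-\sigma)_+$ for suitable $\delta,C_0>0$. By homogeneity,

$$\langle Gz,z\rangle-\rho\|z\|\|Gz\|\ge2\delta\|z\|^2-C_0\big(\langle Qz,z\rangle-\sigma\|z\|^2\big)_+,\quad\forall z\in H. \tag{3.7}$$

For $p\in S$ and $z=y-p$, inequality (2.2) with $0\in\partial F(p)$ gives

$$\big(\langle Qz,z\rangle-\sigma\|z\|^2\big)_+\le2\big(F(y)-F(p)\big). \tag{3.8}$$

**Step 2.** Solve the variational inequality.

The limit $h$ is a $\rho$-contraction. By (3.7) and (3.8), the Lipschitz map $B=G(I-h)$ satisfies
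$$\langle Bx-Bx',x-x'\rangle\ge2\delta\|x-x'\|^2,\quad\forall x,x'\in S.$$
Thus $P_S(I-tB)$ is a contraction of $S$ for small $t>0$. Its fixed point $p$ is the unique solution of (3.6).

**Step 3.** Prove strong convergence.

Put $y_n=Vx_n$, $e_n=h_n(x_n)-y_n$, $w_n=Ge_n$ and $r_n=\|x_n-y_n\|$. Since $\nabla k$ is affine and $x_{n+1}=y_n+\alpha_ne_n$, the sequence $\{y_n\}$ has the form required in Lemma 2.4. In the notation of that lemma,
$$e_n=\big(h_n(x_n)-h_n(p)\big)+\big(h_n(p)-p\big)-z_n,\qquad x_{n+1}-y_{n+1}=\alpha_ne_n-d_n.$$
We have $\|h_n(x_n)-h_n(p)\|\le\rho(\|z_n\|+r_n)$ and $\|G\|\le1$, so condition (i) of the lemma holds.

Let $v_n=G(h_n(p)-p)$. By (3.6), its limit $v$ satisfies $\langle v,x-p\rangle\le0$ on $S$. Using (3.7) and (3.8), we find
$$\begin{aligned}\langle w_n,z_n\rangle&\le\rho\|z_n\|\|Gz_n\|-\langle Gz_n,z_n\rangle+r_n\|z_n\|+\langle v_n,z_n\rangle\\&\le-\delta\|z_n\|^2+\langle v_n,z_n\rangle+\frac{2C_0}\lambda\Delta_n+\frac{r_n^2}{4\delta}.\end{aligned}$$
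This is condition (ii) of the lemma. Hence $y_n\to p$ and $r_n\to0$, which proves (i).

**Step 4.** Construct the unbounded sequence.

We first find a unit vector $\tau$ with

$$\langle Q\tau,\tau\rangle\le\sigma,\qquad\gamma:=\frac{\langle G\tau,\tau\rangle}{\|G\tau\|}\le\rho. \tag{3.9}$$

If $\mu$ and $L$ have unit eigenvectors $u_\mu$ and $u_L$, let $s$ attain the minimum in (3.5) and take
$$\tau=\sqrt{\frac{L-s}{L-\mu}}\,u_\mu+\sqrt{\frac{s-\mu}{L-\mu}}\,u_L.$$
Then $\langle Q\tau,\tau\rangle=s$ and $\gamma=R(s)=\rho_*$.

Otherwise $\rho>\rho_*$, and we choose $s\in[\mu,\sigma)$ with $R(s)<\rho$. In the same formula, use orthogonal unit vectors from the spectral subspaces of $Q$ for $[\mu,\mu+\epsilon]$ and $[L-\epsilon,L]$. As $\epsilon\to0$, the two quantities in (3.9) tend to $s$ and $R(s)$. So (3.9) holds for small $\epsilon$.

Now set
$$g=\iota_{\mathbb R\tau}-f,\qquad h(x)=\gamma\langle x,\tau\rangle\frac{G\tau}{\|G\tau\|}+\tau.$$
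By (3.9), $g$ is admissible and $0<\gamma\le\rho$, so $h$ is a $\rho$-contraction. By (2.1), $V$ is the linear projection
$$Vx=\pi(x)\tau,\qquad\pi(x)=\frac{\langle x,G\tau\rangle}{\langle\tau,G\tau\rangle}.$$
Since $\pi(h(x))=\langle x,\tau\rangle+1$, iteration (1.2) gives
$$\pi(x_{n+1})=\pi(x_n)+\alpha_n\big(1+\langle x_n-Vx_n,\tau\rangle\big).$$
If $\{x_n\}$ were bounded, then $(I-V)x_{n+1}=\alpha_n(I-V)h(x_n)\to0$. The last display would then force $\pi(x_n)\to\infty$, a contradiction. This proves (ii). $\square$

Proposition 2.5 and the two theorems give the following classification.

**Corollary 3.3** *Let $H=\mathbb R^m$ with $m\ge2$, $f\in C^3(H)$, $0<\lambda<1/L$ and $0<\rho<1$. Fix weights satisfying (1.3). The following are equivalent:*

(i) *The sequence (1.2) converges for every admissible $g$, every $x_0$, and every sequence of $\rho$-contractions converging uniformly on bounded sets.*

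(ii) *Either $f$ is $\sigma$-strongly convex, or $f$ is quadratic with $\mu<\sigma$ and $\rho<\rho_*$.*

In (1.2), the viscosity displacement passes through $\nabla k$ before the next proximal step. Both counterexamples exploit the resulting distortion. It disappears if the displacement is added after the gradient has been evaluated. For convex problems this placement is familiar from iterative regularization; see, for example, [17].

**Theorem 3.4** *Let $f$, $\sigma$ and $\lambda$ be as in Section 2, with no further smoothness assumption, and let $g$ be admissible. Let $h_n$ be $\rho$-contractions, $\rho<1$, converging pointwise to $h$. Then, from any $y_0\in H$, the sequence*

$$y_{n+1}=\operatorname{prox}_{\lambda g}\big(\alpha_nh_n(y_n)+(1-\alpha_n)y_n-\lambda\nabla f(y_n)\big) \tag{3.10}$$

*converges strongly to the unique solution of (1.4).*

*Proof* The solution $p$ is the fixed point of the contraction $P_Sh$. Starting from $y_1\in\operatorname{dom}F$, apply Lemma 2.4 with $w_n=h_n(y_n)-y_n$, $v_n=h_n(p)-p$ and $r_n=0$. Its hypotheses follow from
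$$\|w_n\|\le2\|z_n\|+\|v_n\|,\qquad\langle w_n,z_n\rangle\le-(1-\rho)\|z_n\|^2+\langle v_n,z_n\rangle.\qquad\square$$

**Remark 3.5** The bound $2/(L+\sigma)$ cannot be replaced by a larger one. On $\mathbb R$, take $f(x)=Lx^2/2$ and $g(x)=-\sigma x^2/2$. The proximal operator requires $\lambda\sigma<1$, and then $Vx=\frac{1-\lambda L}{1-\lambda\sigma}x$. If $\lambda>2/(L+\sigma)$, this factor is less than $-1$. With $h_n=0$, both (1.2) and (3.10) then diverge from every nonzero starting point.

**Remark 3.6** Our results do not decide the convergence of (1.2) at the possible exceptional step $\lambda_0$, or at $\rho=\rho_*$ when an endpoint of the spectrum is not an eigenvalue. Theorem 3.1 also makes no assertion for $\rho=0$ or for losses that are not $C^3$.

## 4 Numerical examples

All values in this section come from closed formulas. For underdetermined least squares we have $\mu=0$. The derivative of $s(L-s)/(1-\lambda s)^2$ on $[0,\sigma]$ has the sign of $L-(2-\lambda L)s$. Hence, for $\sigma>0$,

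$$\rho_*=\frac{1-\lambda s_*}{\sqrt{1-\lambda s_*(2-\lambda L)}},\qquad s_*=\min\Big\{\sigma,\frac L{2-\lambda L}\Big\}. \tag{4.1}$$

For $\lambda=1/L$ and $\sigma<L$, this is $\rho_*=\sqrt{1-\sigma/L}$. For $\sigma=L$, it is $2\sqrt{1-\lambda L}/(2-\lambda L)$, the cosine of the operator angle of $G$ [13].

**Table 1** The threshold $\rho_*$ for $\mu=0$

| $\lambda L$ | $\sigma/L=0.1$ | $\sigma/L=0.25$ | $\sigma/L=0.75$ |
|---|---|---|---|
| 0.5 | 0.988 | 0.971 | 0.943 |
| 1 | 0.949 | 0.866 | 0.500 |
| 1.5 | 0.884 | 0.693 | step out of range |

The first example shows that the limit changes even for a standard sparse penalty.

**Example 1** Let $H=\mathbb R^2$ and
$$f(x)=\tfrac12x_1^2+\tfrac12(x_1+x_2-2)^2,\qquad g(x)=\phi(x_1)+|x_2|.$$
Here $\phi$ is the minimax concave penalty [18], equal to $|t|-t^2/2$ for $|t|\le1$ and to $1/2$ otherwise. The function $\phi(t)+t^2/2$ is convex, is at least $|t|$, and equals $|t|$ on $[-1,1]$. So $g$ is admissible with $\sigma=1$, and
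$$S=\{x\ge0:x_1+x_2=1\},\qquad Q=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad\mu=\frac{3-\sqrt5}2,\quad L=\frac{3+\sqrt5}2.$$

Take $h_n(x)=x/100$, as in [1], and $0<\lambda\le1/2$. Then $\rho_*\ge1/2$, so Theorem 3.2(i) applies. Since $G(1,-1)^T=(1-\lambda,-1)^T$, the iterates (1.2) converge to
$$p_\lambda=\frac1{2-\lambda}(1,1-\lambda)^T.$$
In contrast, the solution of (1.4), and hence the limit of (3.10), is $(1/2,1/2)^T$.

This example also shows that the freedom to vary the steps in [1] cannot be retained. Use $\lambda=1/4$ until the iterate is within $1/j$ of $(4/7,3/7)^T$. Then use $\lambda=1/2$ until it is within $1/j$ of $(2/3,1/3)^T$, and repeat for $j=1,2,\dots$. Each stage ends by Theorem 3.2(i), and the resulting sequence does not converge.

The second example shows that bounded nonconvergence can occur with a single affine contraction, however small $\sigma$ and $\rho$ are.

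**Example 2** Let $H=\mathbb C\times\mathbb R\cong\mathbb R^3$ and $f(x)=\sqrt{1+\|x\|^2}$, so that $L=1$. Take any $\sigma\in(0,1]$, $\rho\in(0,1)$ and $0<\lambda<2/(1+\sigma)$. Put
$$t_*=1/\sigma,\qquad S=\{(\zeta,t_*):|\zeta|\le1\},\qquad g=\iota_S-f.$$
Since $\nabla^2f\preceq I/f\preceq\sigma I$ on $S$, the function $g$ is admissible. We have $\nabla k(x)=m(\|x\|^2)x$, where $m(r)=1-\lambda(1+r)^{-1/2}$ is positive for $r\ge t_*^2$. Define
$$\beta=\frac{m'(t_*^2)}{m(t_*^2)}>0,\qquad B=\frac2{\beta t_*},\qquad h(\zeta,t)=(i\rho\zeta,\ t_*+B).$$

Let $h_n=h$, and write $x_n=(\zeta_n,t_n)$ and $y_n=Vx_n$. We claim that, for all weights satisfying (1.3) and all $\zeta_0\ne0$, the sequence $\{x_n\}$ is bounded and does not converge.

Boundedness follows as in Step 4 of Theorem 3.1, and it gives $x_{n+1}-y_n\to0$. By (2.1), $y_n=(\gamma_n\zeta_n,t_*)$ with $\gamma_n$ real. When $y_n$ is in the relative interior of $S$, we have $\gamma_n=m(\|x_n\|^2)/m(\|y_n\|^2)$. The iteration reads
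$$t_{n+1}=t_*+B\alpha_n,\qquad\zeta_{n+1}=\big((1-\alpha_n)\gamma_n+i\rho\alpha_n\big)\zeta_n.$$
In particular, $\zeta_n\ne0$ for all $n$.

Suppose that $\zeta_n$ has a nonzero limit. Then $\zeta_{n+1}/\zeta_n\to1$, and a continuous branch of $\arg\zeta_n$ near the limit increases by $(\rho+o(1))\alpha_n$ at each step. This contradicts $\sum\alpha_n=\infty$.

Suppose instead that $\zeta_n\to0$. Then $x_n$ and $y_n$ tend to $(0,t_*)$, and $\gamma_n\to1$. The mean value theorem gives
$$\log\gamma_n=(\beta+o(1))\big(t_n^2-t_*^2-(\gamma_n^2-1)|\zeta_n|^2\big).$$
Since $(\gamma_n^2-1)|\zeta_n|^2=o(|\log\gamma_n|)$, it follows that $\log\gamma_n=(4+o(1))\alpha_{n-1}$. Therefore
$$\log|\zeta_{n+1}|-\log|\zeta_n|\ge3\alpha_{n-1}-2\alpha_n$$
for large $n$. Summing gives $|\zeta_n|\to\infty$, again a contradiction. This proves the claim.
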